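\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\newtheorem{thmx}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{One-bit neural networks need no additional width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a one-bit neural network, every nonzero weight and bias equals $\pm a$ for one fixed $a>0$. Existing constructions make up for the missing precision by adding nodes to each layer. We prove that, for the ReLU activation, depth alone suffices once $a$ exceeds a sharp threshold. For every $w\geq 3$ there is a number $a_w$ such that one-bit networks of width $w$ approximate all real-weight networks of width $w$ with nonnegative outputs if and only if $a_w<a<1$. We have $a_w\sim w^{-1/2}$, with equality exactly when a Hadamard matrix of order $w$ exists. Above the threshold, a network with $L$ layers, weights bounded by $B$ and fewer than $w$ outputs is approximated to error $\epsilon$ with $O(Ln)$ layers, where $n=L\log(wB)+\log(1/\epsilon)$. This is optimal, and so is our trade-off between layers and parameters. Finally, for every $0<a<1$, the least width at which one-bit networks approximate all continuous functions from $[0,1]^d$ to $[-1,1]$ is exactly $\max(d,\lfloor 1/a\rfloor)+1$.
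\end{abstract}

\section{Introduction}

\subsection{Motivation}

A layer with weights in $\{0,\pm a\}$ can be evaluated with additions and a single scaling, and networks built from such layers are now trained at large scale \cite{bitnet}. G\"unt\"urk and Li \cite{GL} studied what these networks can approximate when $a$ is fixed in advance and may not shrink with the error. For the ReLU activation and $a=\frac12$, they approximated $C^s$ functions on $[0,1]^d$, away from the boundary, with $O(\epsilon^{-2d/s}\log(1/\epsilon))$ parameters. Behind their work lies a question about over-parameterization. A function has many representations by networks, and one would like to know when some representation is close to a one-bit one.

We ask how much over-parameterization this takes, and of which kind. Width and depth are different resources. The width determines the size of the matrices and the number of values stored at any moment, while the depth determines the number of passes. Can an arbitrary real-weight network be converted into a one-bit network without adding a single node to any layer? If so, how deep must the result be?

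\subsection{Quantized neural networks}

We use the model of \cite{GL}, in which there are no skip connections, biases are quantized along with the weights, and a connection may be absent. Let $\sigma(t)=\max(t,0)$, applied coordinatewise to vectors.

\begin{definition}
A network with $L$ layers is a map $F\colon\R^d\to\R^m$ of the form
\[
F=W_L\circ\sigma\circ W_{L-1}\circ\cdots\circ\sigma\circ W_1,\qquad W_\ell(u)=A_\ell u+b_\ell\in\R^{N_\ell}.
\]
It has width $w$ if $N_1,\dots,N_{L-1}\leq w$. Its parameters are the nonzero entries of the $A_\ell$ and $b_\ell$. It is a $\{\pm a\}$-network, or a one-bit network, if all of them equal $\pm a$.
\end{definition}

\begin{definition}
The pair $(w,a)$ is \emph{lossless} if every network $F\colon[0,1]^w\to[0,\infty)^w$ of width $w$, with any real parameters and any number of layers, is a uniform limit of $\{\pm a\}$-networks of width $w$.
\end{definition}

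Smaller input and output dimensions are covered by padding. When there are $w$ outputs, some restriction on their range is unavoidable, because the last layer maps the nonnegative orthant onto one of finitely many translated cones. With fewer than $w$ outputs we will not need any restriction.

\subsection{The challenge: quantization without spare nodes}

At width $w$ there are only $3^{w^2+w}$ one-bit layers, so we are asking whether a finitely generated semigroup is dense, and how long its words must be. For quantum gates the second question is answered by the Solovay--Kitaev theorem \cite{DN} and its sharp form \cite{HRC}. Those results concern compact groups, whereas our maps are nonlinear, are usually not invertible, and change the scale.

The usual network constructions do not help either. They copy a node to form the binary expansion of a weight, and they use two nodes to carry a signed number. Here all $w$ nodes may be occupied by data. Even passing a value to the next layer multiplies it by $a$. We therefore need three properties.
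\begin{enumerate}
\item[($P_1$)] Factorization. Up to a scalar factor, a real matrix is close to a short product of one-bit matrices of the same size.
\item[($P_2$)] Amplification. The scale that is lost in such a product can be regained in all $w$ directions at once.
\item[($P_3$)] Implementation. The activation acts only where we want it to, and real biases can be produced from one-bit ones.
\end{enumerate}

\subsection{Main contributions}

Our first theorem describes the lossless pairs. Recall that a Hadamard matrix of order $w$ is a matrix $H\in\{\pm1\}^{w\times w}$ with $H^TH=wI$.

\begin{thmx}\label{thm:threshold}
For every $w\geq3$ there is $a_w\in(0,1)$ such that $(w,a)$ is lossless if and only if $a_w<a<1$. Moreover:
\begin{enumerate}[(a)]
\item $w^{-1/2}\leq a_w\leq(1+o(1))\,w^{-1/2}$ as $w\to\infty$;
\item $a_w=w^{-1/2}$ if and only if there is a Hadamard matrix of order $w$;
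\item $a_w<\frac12$ if and only if $w\geq5$.
\end{enumerate}
\end{thmx}

Thus the alphabet $\{\pm\frac12\}$ of \cite{GL} loses nothing from width five on. If real networks of some width $w\geq\max(d,m,5)$ approximate all continuous maps $[0,1]^d\to[0,1]^m$, uniformly or in $L^p$, then so do $\{\pm\frac12\}$-networks of that width. This holds whether or not the least such width is known.

Our second theorem gives the cost of the conversion.

\begin{thmx}\label{thm:cost}
Let $w\geq3$, $a_w<a<1$, $d\leq w$ and $m<w$. Let $F\colon[0,1]^d\to\R^m$ be a network of width $w$ with $L$ layers and parameters in $[-B,B]$, where $B\geq1$. For $\epsilon\in(0,1)$ put
\begin{equation}\label{eq:n}
n=\lceil L\log(wB)+\log(1/\epsilon)\rceil.
\end{equation}
For every integer $k\geq1$ with $k2^k\leq w$, there is a $\{\pm a\}$-network $F_{NN}$ of width $w$ with $\|F-F_{NN}\|_\infty\leq\epsilon$ that has at most
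\[
C_a2^kLn\ \text{ layers}\qquad\text{and}\qquad C_a\frac{w^2Ln}{k}\ \text{ parameters}.
\]
The constant $C_a$ depends only on $a$.
\end{thmx}

With $k=1$, each bit of precision costs a bounded number of one-bit layers per real layer, uniformly in the width. At the other end, let $k$ be of order $\log w$, let $L$ be fixed, and let $B$ and $1/\epsilon$ be polynomial in $w$. Then $F_{NN}$ has $O(w^2)$ parameters. It has the same width as a fully connected real network and the same order of parameter count. Theorem \ref{thm:lower} shows that the depth for $k=1$ is optimal, and that the parameter count is optimal for the stated depth for every $k$. The assumption $m<w$ cannot be dropped; see Section \ref{sec:det}.

For scalar functions only one direction has to be amplified, and we obtain an exact formula.

\begin{thmx}\label{thm:width}
Let $d\geq1$ and $0<a<1$. Every continuous $f\colon[0,1]^d\to[-1,1]$ is a uniform limit of $\{\pm a\}$-networks of width $w$ if and only if
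\[
w\geq\max\big(d,\lfloor1/a\rfloor\big)+1.
\]
\end{thmx}

\subsection{Why shears? Other contributions}

A shear adds linear combinations of some coordinates to the remaining ones. It erases no information, and it can be carried out one binary digit at a time.
\begin{enumerate}
\item[($P_1$)] Factorization. Proposition \ref{prop:factor} writes any matrix in terms of sixteen shears with bounded coefficients and five diagonal matrices. Factorizations into boundedly many block unitriangular matrices are known \cite{VW,Urschel}. We give a short proof that controls the coefficients.
\item[($P_2$)] Amplification. Hadamard's inequality limits the growth of volume in one layer, which is the source of the threshold $w^{-1/2}$. Proposition \ref{prop:amp} passes an expanding product through the activations by first compressing the orthant into a thin cone.
\item[($P_3$)] Implementation. Proposition \ref{prop:op} obtains a real bias by rescaling a coordinate until that bias becomes $\pm a$.
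\end{enumerate}
The use of occupied registers as scratch space goes back to Ben-Or and Cleve \cite{BC}. The saving of the factor $k$ comes from Lupanov's idea of sharing subset sums \cite{Lupanov}, which was used without spare registers by Patel, Markov and Hayes \cite{PMH}.

\subsection{Additional related work}

The closest result to Theorem \ref{thm:cost} is the depth-precision trade-off of Ou, Schenkel and B\"olcskei \cite{OSB}. It converts high-precision ReLU networks into deeper networks over a smaller multi-bit alphabet, and it multiplies the width by a constant. Ding, Liu, Xiong and Shi \cite{Ding} and Sreenivasan, Rajput, Sohn and Papailiopoulos \cite{Sree} replace real weights by quantized subnetworks, at a logarithmic or polylogarithmic cost in size. Zhang \cite{Zhang} proves universality for deep, narrow quantized networks. Park, Park and Hwang \cite{PPH} treat a different model, in which the values of the nodes are also rounded.

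For real weights, Hanin and Sellke \cite{HS} showed that the minimum width for scalar functions is $d+1$; see \cite{PYLS} for vector-valued functions. To our knowledge, neither a conversion at equal width nor the exact minimum width was known for a fixed one-bit alphabet.

\subsection{Organization}

Sections \ref{sec:factor}, \ref{sec:amp} and \ref{sec:impl} establish ($P_1$), ($P_2$) and ($P_3$). The three main theorems are proved in Sections \ref{sec:pf1}, \ref{sec:pf2} and \ref{sec:pf3}. Section \ref{sec:final} contains lower bounds and an application to smooth functions. Two elementary constructions are deferred to Appendix \ref{sec:app}.

\subsection{Basic notation}

Logarithms are to base two. We write $\R^w_+=[0,\infty)^w$, $\one$ for the vector of ones, and $e_i$ for the standard basis. The norm $\|\cdot\|$ is the maximum norm or its operator norm. For an invertible $w\times w$ matrix $M$, let
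\[
\nu(M)=|\det M|^{1/w}\qquad\text{and}\qquad\kappa(M)=\|M\|\,\|M^{-1}\|.
\]
Unless stated otherwise, $w\geq2$ and $0<a<1$. Implicit constants depend only on $a$ and on any subscripts.

A matrix is \emph{ternary} if its entries lie in $\{0,\pm1\}$. A \emph{word} of length $r$ is a product $a^rT_r\cdots T_1$ with ternary $w\times w$ matrices $T_j$. An invertible word $M$ of length $r$ satisfies $a^r\leq\nu(M)\leq w^r$.

A \emph{block} is a composition of layers $x\mapsto\sigma(a(Tx+b))$ on $\R^w$, with $T$ and $b$ ternary. We regard it as a map from $\R^w_+$ to itself. A block without biases is positively homogeneous. An \emph{idle} layer has $T=I$ and $b=0$. We set $G_g=\diag(1,\dots,1,g)$.

\section{Factorization}\label{sec:factor}

In this section we reduce matrices to shears, and we ignore scalar factors.

\subsection{Background on shears}

\begin{definition}
Divide the coordinates into two nonempty sets, the sources and the targets, and write $x=(u,v)$ accordingly. A \emph{shear} is a linear map $S(u,v)=(u,v+Xu)$. The entries of $X$ are its \emph{coefficients}.
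\end{definition}

Different shears may use different divisions. The next two lemmas are proved in Appendix \ref{sec:app}.

\begin{lemma}\label{lem:double}
For integers $0\leq j_1,\dots,j_w\leq K$, there is a block without biases, with $9K$ layers and $O(wK)$ parameters, that computes $a^{9K}\diag(2^{j_1},\dots,2^{j_w})x$ on $\R^w_+$.
\end{lemma}

\begin{lemma}\label{lem:shear}
Let $p,k\geq1$ be integers. Let $S$ be a shear with $s$ nonzero coefficients, all in $2^{-p}\Z\cap(-2^p,2^p)$. There is a block without biases that computes $\gamma\,\sigma(Sx)$ on $\R^w_+$ and has
\[
O(2^kp)\ \text{ layers}\qquad\text{and}\qquad O\big(p\,(2^kw+\min(s,w^2/k))\big)\ \text{ parameters}.
\]
The number $\gamma>0$, called the gain, depends only on $a,p,k$, and $|\log\gamma|=O(2^kp)$. The product of the weight matrices of the block is $\gamma S$.
\end{lemma}

We use Lemma \ref{lem:shear} with $k=1$ everywhere except in Proposition \ref{prop:op}. It will matter that the gain is known before the coefficients are chosen.

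\subsection{From matrices to shears}

For $\theta>0$, consider the four shears
\begin{equation}\label{eq:four}
(x,y)\mapsto(x,x+y)\mapsto\big(\theta x+(\theta-1)y,\,x+y\big)\mapsto\big(\theta x+(\theta-1)y,\,y/\theta\big)\mapsto(\theta x,y/\theta).
\end{equation}
Their coefficients are $1$, $\theta-1$, $-1/\theta$ and $-\theta(\theta-1)$. Apply \eqref{eq:four} with $\theta=\theta_i$ to coordinates $i$ and $i+1$, first for all odd $i$ simultaneously and then for all even $i$. This expresses
\begin{equation}\label{eq:diag}
\diag\big(\theta_1,\ \theta_2/\theta_1,\ \dots,\ \theta_{w-1}/\theta_{w-2},\ 1/\theta_{w-1}\big)
\end{equation}
as a product of eight shears, each with at most one nonzero coefficient per row. If all $\theta_i$ lie in $[1,2)$, then the coefficients lie in $[-2,2]$ and every partial product maps $\R^w_+$ into itself.

\begin{proposition}\label{prop:factor}
Every real $w\times w$ matrix $A$ is a product, in some order, of sixteen shears with coefficients in $[-1,1]$, four diagonal matrices with diagonal entries $\pm1$, and the diagonal matrix of singular values of $A$.
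\end{proposition}

\begin{proof}
An orthogonal matrix is an orthogonal direct sum of plane rotations and signs, and a plane rotation is a product of two reflections. Hence every orthogonal matrix is a product of two orthogonal involutions. By the singular value decomposition, it suffices to write an orthogonal involution $Q$ in terms of four shears and one diagonal sign matrix.

Let $Q$ equal $I$ on a subspace $V$ and $-I$ on $V^\perp$. We may assume that both spaces are nonzero. In a matrix whose columns form a basis of $V$, choose a maximal square submatrix whose determinant has the largest modulus, and let $u$ denote the corresponding coordinates. By Cramer's rule, $V=\{(u,Xu)\}$ for a matrix $X$ with entries in $[-1,1]$. Then $V^\perp=\{(-X^Tv,v)\}$. Put
\[
X'=-X^T(I+XX^T)^{-1},\qquad S_1(u,v)=(u,v+Xu),\qquad S_2(u,v)=(u+X'v,v).
\]
The singular values of $X'$ have the form $t/(1+t^2)$, so its entries lie in $[-1,1]$. We have $S_1^{-1}V=\{(u,0)\}$ and $S_1^{-1}V^\perp=\{(X'v,v)\}$. Thus $S_1S_2$ maps the two coordinate subspaces onto $V$ and $V^\perp$, and
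\[
Q=S_1S_2\diag(I,-I)\,S_2^{-1}S_1^{-1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:correct}
If $\kappa(M)\leq4$ and $p\geq1$, there is an invertible word $U$ of length $O_w(p)$ such that $\|UM/\nu(UM)-I\|\leq2^{-p}$.
\end{lemma}

\begin{proof}
The singular values of $A=\nu(M)M^{-1}$ have product one and are bounded above and below in terms of $w$. By Proposition \ref{prop:factor} and \eqref{eq:diag}, $A$ is a product of four sign matrices and twenty-four shears with coefficients $O_w(1)$. Round the coefficients to $p+O_w(1)$ binary digits. The resulting matrix $A'$ satisfies $|\det A'|=1$ and $\|A'A^{-1}-I\|\leq2^{-p}$. By the last assertion of Lemma \ref{lem:shear}, a positive multiple $U$ of $A'$ is a word of length $O_w(p)$. Finally, $UM/\nu(UM)=A'A^{-1}$.
\end{proof}

\section{Amplification}\label{sec:amp}

We now recover the scalar factors. We first work with products of matrices and then pass to blocks.

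\subsection{The critical value}

\begin{definition}
The pair $(w,a)$ is \emph{expanding} if $\nu(M)$ is unbounded on the set of invertible words $M$ with $\kappa(M)\leq2$.
\end{definition}

\begin{proposition}\label{prop:word}
Let $(w,a)$ be expanding and $p\geq1$. There is a word $Y$ of length $O(p)$, each of whose factors has $O(w)$ nonzero entries, such that
\[
2^p\leq\nu(Y)\leq2^{O(p)}\qquad\text{and}\qquad\|Y/\nu(Y)-I\|\leq2^{-p}.
\]
\end{proposition}

\begin{proof}
Fix a power of two $h\geq2a^{-4}$ and a Hadamard matrix $H$ of order $h$.

Suppose first that $w\geq h$. Consider the $w$ cyclic intervals of $h$ consecutive coordinates. Each meets at most $2h-2$ of the others, so they can be divided into at most $2h$ families of disjoint intervals. For each family, apply $H$ and then $H^T$ on all its intervals, with the identity elsewhere. Every coordinate belongs to $h$ intervals. Hence these at most $4h$ ternary matrices, each with at most $hw$ nonzero entries, have product $h^hI$. Since $a^{4h}h^h\geq2$, a power of the corresponding word has the required properties.

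There are only finitely many $w<h$, so for them the constants may depend on $w$. Let $r_0$ bound the length in Lemma \ref{lem:correct} for $p=2$, and fix a word $M$ with $\kappa(M)\leq2$ and $\nu(M)\geq2a^{-r_0}$. Put $M_0=I$. Given $M_j$ with $\kappa(M_j)\leq2$, apply Lemma \ref{lem:correct} to $MM_j$ with $p=2$, and set $M_{j+1}=UMM_j$. Then
\[
\kappa(M_{j+1})\leq\tfrac53\qquad\text{and}\qquad\nu(M_{j+1})\geq a^{r_0}\nu(M)\nu(M_j)\geq2\nu(M_j).
\]
So $M_j$ has length $O(j)$ and $\nu(M_j)\geq2^j$. Apply Lemma \ref{lem:correct} once more, to $M_j$ and with the given $p$. The resulting word $Y$ has the required accuracy, and $\nu(Y)\geq a^{O(p)}2^j$. It remains to choose $j=O(p)$ large enough.
\end{proof}

Let $\delta_w$ be the largest determinant of a ternary $w\times w$ matrix.

\begin{proposition}\label{prop:critical}
Let $w\geq3$. The numbers $a\in(0,1)$ for which $(w,a)$ is expanding form an interval $(a_w,1)$. If $h\leq w$ is the order of a Hadamard matrix, then
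\begin{equation}\label{eq:critical}
\delta_w^{-1/w}\leq a_w\leq\min\Big(h^{-h/(2w)},\ \big(2^{w-1}(w-2)\big)^{-1/w}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Increasing $a$ preserves the expanding property. So does decreasing it slightly, because the words in Proposition \ref{prop:word} grow exponentially in their length. The set in question is therefore of the form $(a_w,1)$, and the upper bounds will show that it is nonempty. If $a^w\delta_w\leq1$, then every word has determinant at most one in modulus, which proves the lower bound.

Treating the $w$ cyclic intervals in the preceding proof one at a time, we obtain $h^hI$ as a product of $2w$ ternary matrices. This gives the first upper bound.

For the second, let $T=2I-\one\one^T$, and let $R$ have columns $\one,e_1-e_2,\dots,e_1-e_w$. Both matrices are ternary, and $R^{-1}TR=\diag(2-w,2,\dots,2)$. We claim that a nonzero integer multiple of $R^{-1}$ is a product of ternary matrices. Write $R=U\Delta V$ in Smith normal form. Every element of $GL_w(\Z)$ is a product of ternary elementary matrices, so $\Delta=U^{-1}RV^{-1}$ is a product of ternary matrices. The same is then true of the $w-1$ other cyclic rearrangements of $\Delta$, whose product is $(\det\Delta)\Delta^{-1}$. This proves the claim.

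It follows that a nonzero integer multiple of $\diag(2-w,2,\dots,2)^j$ is a product of $j+O_w(1)$ ternary matrices. Multiplying its $w$ cyclic rearrangements gives a scalar matrix of modulus at least $(2^{w-1}(w-2))^j$, with $wj+O_w(1)$ factors. Hence $(w,a)$ is expanding whenever $a^w2^{w-1}(w-2)>1$.
\end{proof}

\subsection{Amplification on the orthant}

The partial products of an expanding word need not preserve the orthant. On a sufficiently thin cone in general position, however, each of their rows has a constant sign, and these signs can be absorbed into the weights.

\begin{proposition}\label{prop:amp}
Let $(w,a)$ be expanding, and let $n\geq\log w$ be an integer. There are a number $\Gamma$ with $2^n\leq\Gamma\leq2^{O(n)}$ and a block $Z$ without biases, with $O(n)$ layers and $O(wn)$ parameters, such that
\[
\|Z(x)/\Gamma-x\|\leq2^{-n}\|x\|\qquad\text{for all }x\in\R^w_+.
\]
\end{proposition}

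\begin{proof}
Let $Y=a^rT_r\cdots T_1$ be given by Proposition \ref{prop:word}, with $p$ to be chosen. The partial products $T_j\cdots T_1$ have $wr$ rows altogether, all of them nonzero. Put $q=wr+1$ and $t=4wq$. We first find $v=(1,v_2,\dots,v_w)$ with $v_i\in\{1,\dots,q\}$ such that each of these rows $\ell$ satisfies
\begin{equation}\label{eq:generic}
|\ell\cdot v|\geq\max_i|\ell_i|/t.
\end{equation}
Choose the $v_i$ independently and uniformly, and normalize $\max_i|\ell_i|=1$. If $|\ell_i|\geq2/t$ for some $i\geq2$, then for any values of the other entries at most one value of $v_i$ violates \eqref{eq:generic}. Otherwise $|\ell_1|=1$ and $|\ell\cdot v|\geq\frac12$ always. Thus each row fails with probability at most $1/q$, and a suitable $v$ exists.

Let $S_1$ be the shear that adds $t(x_2+\dots+x_w)$ to $x_1$, and let $S_2$ add $v_ix_1$ to $x_i$ for all $i\geq2$. The columns of $V=S_2S_1$ are $v$ and $tv+e_i$ for $i\geq2$. By \eqref{eq:generic}, if $x\in\R^w_+$, then $\ell\cdot Vx$ is zero or has the sign of $\ell\cdot v$.

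Let $\Sigma_j$ be the diagonal matrix of signs of $T_j\cdots T_1v$, with $\Sigma_0=I$. The matrices $\Sigma_jT_j\Sigma_{j-1}$ are ternary. The block formed from them has nonnegative preactivations at every input $Vx$ with $x\in\R^w_+$, so it maps $Vx$ to $\Sigma_rYVx$. If $2^{-p}q<1$, then $Yv$ has positive entries and $\Sigma_r=I$.

The map $N(z)=\sigma(S_1^{-1}\sigma(S_2^{-1}z))$ is positively homogeneous, has Lipschitz constant $q^{O(1)}$, and satisfies $N(Vx)=x$ on $\R^w_+$. Apply Lemma \ref{lem:shear} to $S_1,S_2,S_2^{-1},S_1^{-1}$, which have integer coefficients of size $q^{O(1)}$. We obtain a block
\[
Z(x)=\gamma N(YVx),\qquad|\log\gamma|=O(\log q),
\]
with $O(p+\log q)$ layers and $O(w(p+\log q))$ parameters. With $\Gamma=\gamma\nu(Y)$, we have $\Gamma\geq2^pq^{-O(1)}$ and $\|Z(x)/\Gamma-x\|\leq q^{O(1)}2^{-p}\|x\|$. Since $q=O(wp)$ and $w\leq2^n$, it suffices to let $p$ be a large constant multiple of $n$.
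\end{proof}

\subsection{Diagonal matrices}

Short words have few possible determinants, so we do not try to prescribe all $w$ scalings accurately. We can prescribe all but one.

\begin{proposition}\label{prop:rescale}
Let $(w,a)$ be expanding, and let $n\geq\log w$ be an integer. Let $\Lambda=\diag(\lambda_1,\dots,\lambda_w)$ with $2^{-n}\leq\lambda_i\leq2^n$. There are $g\in(\frac12,1]$ and a block $Z$ without biases, with $O(n)$ layers and $O(wn)$ parameters, such that
\[
\|Z(x)-G_g\Lambda x\|\leq2^{-n}\|x\|\qquad\text{for all }x\in\R^w_+.
\]
Modulo one, $\log(g\det\Lambda)$ depends only on $w,a,n$.
\end{proposition}

By symmetry, the factor $g$ may be placed on any other coordinate instead.

\begin{proof}
Put $K=2n+2+\lceil\log(1/a)\rceil$ and $p=2n+O(1)$, with the last constant to be chosen. The block consists of four parts, in this order:
\begin{enumerate}[(i)]
\item a block from Proposition \ref{prop:amp}, with relative error at most $2^{-p}$;
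\item the eight shears in \eqref{eq:diag}, with $\theta_i\in[1,2)$, rounded to $p$ digits and implemented by Lemma \ref{lem:shear};
\item a block from Lemma \ref{lem:double}, with exponents $0\leq j_i\leq K$;
\item idle layers.
\end{enumerate}
The scalar factors contributed by (ii) and (iii) have logarithms of size $O(n)$, and they do not depend on the $\theta_i$ or the $j_i$. We can therefore choose (i) and (iv), with $O(n)$ layers and independently of $\Lambda$, so that the product $\gamma$ of all scalar factors lies in $(a2^{-n-1},2^{-n-1}]$.

Set $\theta_0=1$. For $i=1,\dots,w$, define $j_i\in\Z$ and $\theta_i\in[1,2)$ by
\[
2^{j_i}\theta_i=\lambda_i\theta_{i-1}/\gamma.
\]
The right side lies in $[2,2^K]$, so $0\leq j_i\leq K$. Suppose for the moment that there are no errors in (i) and (ii). The shears keep the data in $\R^w_+$, and coordinate $i<w$ is multiplied by $\gamma2^{j_i}\theta_i/\theta_{i-1}=\lambda_i$. The last coordinate is multiplied by $\lambda_w/\theta_w$. Thus we take $g=1/\theta_w$, and $g\det\Lambda=\gamma^w2^{j_1+\dots+j_w}$.

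Each of the eight shears has norm at most three, and $\sigma$ is $1$-Lipschitz. The total error is therefore $O(\gamma2^K2^{-p})\|x\|$, which is at most $2^{-n}\|x\|$ for a suitable $p$.
\end{proof}

\section{Implementation}\label{sec:impl}

\subsection{Elementary operations}

An \emph{operation} is a map of $\R^w_+$ of one of two types:
\begin{enumerate}[(I)]
\item $x\mapsto\sigma(Sx)$, where $S$ is a shear with coefficients in $[-1,1]$;
\item $x\mapsto\sigma(\Delta x+t)$, where $\Delta$ is a real diagonal matrix and $t\in\R^w$.
\end{enumerate}
Its \emph{entries} are those of $S$, or those of $\Delta$ and $t$.

\begin{lemma}\label{lem:layer}
Let $B,R\geq1$, $A\in[-B,B]^{w\times w}$ and $b\in\R^w$. On $[0,R]^w$, the map $x\mapsto\sigma(Ax+b)$ is a composition of $55$ operations, each with Lipschitz constant at most $wB$. Their entries and the values of all partial compositions are bounded by $(wB)^{O(1)}R+\|b\|$.
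\end{lemma}

\begin{proof}
Factor $A$ by Proposition \ref{prop:factor}. The shears have norm at most $w$ and the singular values are at most $wB$. Hence all partial products map $[0,R]^w$ into $[-\rho,\rho]^w$, where $\rho=w^{17}BR$. We store each intermediate vector $z$ as $z+\rho\one$.

One operation adds $\rho\one$ at the start. A diagonal factor $\Delta$ takes one operation, with $t=\rho(\one-\Delta\one)$. A shear takes three. We add $w\rho$ to its targets, apply the shear, whose output is then nonnegative, and translate the offset back to $\rho\one$. A final operation, with $\Delta=I$ and $t=b-\rho\one$, produces $\sigma(Ax+b)$.
\end{proof}

For the rest of this subsection, $(w,a)$ is expanding and $k\geq1$ satisfies $k2^k\leq w$.

\begin{proposition}\label{prop:op}
Let $r\geq\log w$ be an integer, let $E$ be an operation with entries bounded by $2^r$, and let $g\in(\frac12,1]$. There are $g'\in(\frac12,1]$ and a block $Z$, with $O(2^kr)$ layers and $O(rw^2/k)$ parameters, such that
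\[
\|Z(G_gx)-G_{g'}E(x)\|\leq2^{-r}\qquad\text{for all }x\in[0,2^r]^w.
\]
\end{proposition}

\begin{proof}
\underline{Type (I)}. The shear $G_gSG_g^{-1}$ has coefficients in $[-2,2]$. Round them to $O(r)$ digits and apply Lemma \ref{lem:shear} with the given $k$. On the input $G_gx$, the block returns $\gamma G_g$ times a vector within $2^{-r-1}$ of $E(x)$. Here $|\log\gamma|=O(2^kr)$. Now apply Proposition \ref{prop:rescale} with $\Lambda=(\gamma G_g)^{-1}$ and a sufficiently large $n=O(2^kr)$. The number of parameters is $O(2^krw+rw^2/k)=O(rw^2/k)$.

\underline{Type (II)}. At the price of an error $2^{-r-1}$, we may assume that all $|\Delta_{ii}|$ and $|t_i|$ are at least $2^{-2r-2}$. We use the identity
\begin{equation}\label{eq:bias}
\sigma\Big(a\sign(\Delta_{ii})\,\Big|\frac{\Delta_{ii}}{t_i}\Big|x_i+a\sign(t_i)\Big)=\frac{a}{|t_i|}\,E(x)_i.
\end{equation}
By Proposition \ref{prop:rescale}, rescale so that each node $i<w$ holds $|\Delta_{ii}/t_i|x_i$, while node $w$ holds a known positive multiple of $x_w$. A single one-bit layer applies \eqref{eq:bias} for all $i<w$ and multiplies the last node by $a$.

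Rescale again, this time with the uncontrolled factor on the first coordinate, so that node $w$ holds $|\Delta_{ww}/t_w|x_w$. One more layer applies \eqref{eq:bias} for $i=w$ and multiplies the other nodes by $a$. Every node now holds a known positive multiple of $E(x)_i$, and a third rescaling gives $G_{g'}E(x)$.

All multipliers in these five steps, their reciprocals, and all values are at most $2^{O(r)}$. So the error is as required if Proposition \ref{prop:rescale} is used with $n$ equal to a large constant multiple of $r$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $E_1,\dots,E_q$ be operations, where $E_j$ is $\mu_j$-Lipschitz and $\mu_j\geq1$. Let $n$ be an integer such that $2^n$ bounds $q$, $w$, $\prod_j\mu_j$, all entries, and all partial compositions on $[0,1]^w$. There are $g\in(\frac12,1]$ and a block with $O(2^kqn)$ layers and $O(qnw^2/k)$ parameters that is within $2^{-n}$ of $G_gE_q\circ\cdots\circ E_1$ on $[0,1]^w$.
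\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:op} successively with $r=3n+2$, starting from $g_0=1$. Write the output of the $j$-th block as $G_{g_j}x_j$, where $x_j\in\R^w_+$, and let $\eta_j$ be the distance from $x_j$ to the exact partial composition. As long as $\eta_j\leq1$, we have $x_j\in[0,2^r]^w$, and so $\eta_{j+1}\leq\mu_{j+1}\eta_j+2^{1-r}$. By induction, $\eta_j\leq2^{2n+1-r}\leq2^{-n}$ for all $j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}\label{sec:pf1}

\begin{proof}
Let $a_w$ be as in Proposition \ref{prop:critical}. We pad all hidden layers with zero nodes until they have size $w$.

\medskip
\underline{Necessity}. Let $a>0$ be arbitrary and suppose that $(w,a)$ is lossless. Fix $\lambda>0$ and a small $\epsilon>0$. Let $N$ be a $\{\pm a\}$-network of width $w$ with $\|N(x)-\lambda x\|\leq\lambda\epsilon$ on $[0,1]^w$, and put $Q=[\lambda\epsilon,\lambda(1-\epsilon)]^w$. For $y\in Q$, the map $x\mapsto x+(y-N(x))/\lambda$ sends the unit cube into itself. By Brouwer's theorem, the image of the cube under $N$ contains $Q$.

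As in the lower bound of \cite{HS}, consider the set $\Omega$ of points of the cube at which all hidden preactivations are positive. On $\Omega$ we have $N(x)=Mx+c$ for a fixed word $M$ and vector $c$. Outside $\Omega$, the output of some hidden layer lies in a coordinate hyperplane. The subsequent layers are Lipschitz, so the complement of $\Omega$ has an image of measure zero.

Consequently $M\Omega+c$ contains almost all of $Q$. It follows that $M$ is invertible and that $\|y-\lambda M^{-1}(y-c)\|\leq\lambda\epsilon$ for almost every, and hence every, $y\in Q$. Since $Q$ is a cube of side $\lambda(1-2\epsilon)$,
\begin{equation}\label{eq:rigid}
\|I-\lambda M^{-1}\|\leq\frac{2\epsilon}{1-2\epsilon}.
\end{equation}
Thus $\lambda I$ is a limit of invertible words for every $\lambda>0$. Taking $\lambda=\frac12$ shows that $a<1$, because otherwise all invertible words have $\nu(M)\geq1$. Taking $\lambda$ large shows that $(w,a)$ is expanding. Hence $a_w<a<1$.

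\medskip
\underline{Sufficiency}. Let $a_w<a<1$, and let $F$ be a network of width $w$ with nonnegative outputs. Then $F/a=\sigma(F/a)$ is a composition of layers as in Lemma \ref{lem:layer}. By Lemma \ref{lem:chain}, for any prescribed accuracy some block approximates $G_gF/a$, for some $g\in(\frac12,1]$.

To remove $g$, note that three ternary layers triple a nonnegative coordinate and restore two others:
\[
(x,y,z)\mapsto(x,x+y,x+z)\mapsto(3x+y+z,y,z)\mapsto(3x,y,z).
\]
Let $\eta\in(0,1)$. Since $\log3$ is irrational, there is $J$ such that the numbers $j\log3$, $0\leq j\leq J$, meet every interval of length $\eta$ modulo one. A block made of $j$ triplings and $3(J-j)$ idle layers computes $\Delta_j=a^{3J}\diag(1,\dots,1,3^j)$. Follow it by the block of Proposition \ref{prop:rescale} for $\Lambda=(\Delta_jG_g)^{-1}$, using the same large $n$ for all $j$.

With an error that tends to zero as $n\to\infty$, the composition is $G_{g_j}G_g^{-1}$ for some $g_j\in(\frac12,1]$. This matrix has norm at most two, so the earlier error is at most doubled. By the last assertion of Proposition \ref{prop:rescale}, $\log g_j-j\log3$ is independent of $j$ modulo one. Therefore $g_j\geq2^{-\eta}$ for some $j$. This shows that blocks approximate $F/a$ arbitrarily well, and the output layer $aI$ gives $F$.

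\medskip
\underline{The value of $a_w$}. By Hadamard's inequality, $\delta_w\leq w^{w/2}$, with equality exactly when a Hadamard matrix of order $w$ exists. Together with \eqref{eq:critical}, this proves (b) and the lower bound in (a). It also proves (c), because $2^{w-1}(w-2)>2^w$ for $w\geq5$.

Paley \cite{Paley} constructed a Hadamard matrix of order $q+1$ for every prime $q\equiv3\pmod4$. The prime number theorem for this progression, with its classical error term \cite{Davenport}, therefore gives an order $h\leq w$ with $w-h=O(w/\log^2w)$. For this $h$ we have $h^{-h/(2w)}=(1+o(1))w^{-1/2}$, which completes the proof of (a).
\end{proof}

\subsection{Proof of Theorem \ref{thm:cost}}\label{sec:pf2}

\begin{proof}
Pad all matrices and biases of $F$ with zeros, so that every layer acts on $\R^w$. On $[0,1]^w$, the values of all nodes are bounded by $R=(2wB)^L=2^{O(n)}$. Choose an integer $p=O(n)$ with $2^{-p}R\leq\epsilon/4$, and let $\gamma$ be the gain in Lemma \ref{lem:shear} for this $p$ and $k=1$.

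Replace the last layer of $F$ by $x\mapsto\sigma(A_Lx+b_L+2R\one)$, and follow it by multiplication by $(a\gamma)^{-1}$. By Lemma \ref{lem:layer}, the resulting map is a composition of $55L+1$ operations. The product of their Lipschitz bounds is at most
\[
(wB)^{55L}\max\big(1,(a\gamma)^{-1}\big)=2^{O(n)},
\]
and their entries and partial compositions are also bounded by $2^{O(n)}$. Apply Lemma \ref{lem:chain} with the given $k$ and with $Cn$ in place of $n$, where $C$ is a large constant. We get a block with $O(2^kLn)$ layers and $O(w^2Ln/k)$ parameters. Since $m<w$, up to an error $2^{-Cn}$ its output $z$ satisfies
\[
z_i=\frac{F_i+2R}{a\gamma}\quad\text{for }i\leq m,\qquad z_w=\frac{2gR}{a\gamma},
\]
for some $g\in(\frac12,1]$.

Append the shear that adds $(1-1/g)z_w$ to each of $z_1,\dots,z_m$, with its coefficient rounded to $p$ digits. Without errors, the new output $z'$ would satisfy $az_i'=F_i+2gR\geq0$ and $az_w'=2gR$. We let the output layer compute $az_i'-az_w'$ for $i\leq m$. The rounding contributes an error of at most $2^{1-p}R\leq\epsilon/2$. The earlier error contributes $O(\gamma2^{-Cn})$, which is at most $\epsilon/2$ for large $C$. Finally, we set the last $w-d$ inputs to zero by deleting the corresponding columns of the first matrix.
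\end{proof}

\subsection{Proof of Theorem \ref{thm:width}}\label{sec:pf3}

The pair $(w,a)$ need not be expanding here, so we allow the data to shrink throughout the computation. A bias is then enormous compared with the data, and a node that receives one can serve as an approximate constant without losing its contents.

\begin{proof}
We use the theorem of Hanin and Sellke \cite[Theorem 1]{HS}: real networks of width $w$ are dense in $C([0,1]^d)$ if and only if $w\geq d+1$.

\medskip
\underline{Necessity}. That theorem gives $w\geq d+1$, since real networks can be rescaled. If $aw\leq1$, every layer after the first is $1$-Lipschitz, so all $\{\pm a\}$-networks of width $w$ and all their limits are $ad$-Lipschitz. Hence we also need $aw>1$.

\medskip
\underline{Approximation up to scale}. Let $w\geq d+1$ and $aw>1$. Call a continuous map $\Phi\colon[0,1]^d\to\R^w$ \emph{reachable} if, for every $\eta>0$, there are a block $Z$, a positive diagonal matrix $\Lambda$ and an offset $c\in\R^w$ such that
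\[
u(x):=\Lambda^{-1}Z(x,0)\qquad\text{satisfies}\qquad\|u-c-\Phi\|_\infty\leq\eta.
\]
The map $x\mapsto(x,0)$ is reachable. Reachability is clearly preserved by uniform limits, translations and positive diagonal matrices. There are three further moves.

First, append $r$ idle layers, and then one more with the bias $ae_i$. This multiplies $\Lambda$ by $a^{r+1}$ and adds $a^{-r}/\Lambda_{ii}$ to $c_i$. So we can make $c_i$ as large as we wish without changing the error or the other offsets. If the $i$-th diagonal weight of the last layer is $-a$ instead, and $r$ is large, the same construction changes the sign of $\Phi_i$.

Second, let $i\neq j$ and $\theta\in\R$. Apply Lemma \ref{lem:shear} with a single nonzero coefficient, a dyadic number close to $\theta\Lambda_{ii}/\Lambda_{jj}$. This multiplies $\Lambda$ by a scalar and replaces $u_i$ by $\sigma(u_i+\theta u_j)$, up to an arbitrarily small error. If we have first made $c_i$ large, the activation has no effect. Hence we may replace $\Phi_i$ by $\Phi_i+\theta\Phi_j$.

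Third, make $c_j$ large instead, and use the same shear with $\theta=-c_i/c_j$. Then $|\theta|$ is as small as we wish, and
\[
|u_i+\theta u_j-\Phi_i|\leq\eta+|\theta|\,(\|\Phi_j\|_\infty+\eta).
\]
Hence we may replace $\Phi_i$ by $\sigma(\Phi_i)$, and the new offset $c_i$ is zero.

Elementary shears and diagonal matrices generate all invertible matrices, which are dense. So reachability is preserved by all affine maps and by $\sigma$. By \cite{HS}, the map $(\phi,0,\dots,0)$ is reachable for every continuous $\phi$. If $\phi\geq0$, the third move removes the first offset. Therefore, for every $\eta>0$, the first output of some block is a positive multiple of a function $\tilde\phi\geq0$ with $\|\tilde\phi-\phi\|_\infty\leq\eta$.

\medskip
\underline{Restoring the scale}. Choose $p\geq1$ with $2^{-p}\leq\eta$, and let $\gamma$ be the corresponding gain in Lemma \ref{lem:shear}. Copy the first node to all $w$ nodes. Each layer with matrix $a\one\one^T$ now multiplies their common value by $aw>1$. After enough of these layers, discard all nodes but the first, and use idle layers to reach the state
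\[
(\tau\tilde\phi,0,\dots,0)\qquad\text{with}\qquad1\leq\gamma\tau\leq1/a.
\]
A shear whose coefficient is within $2^{-p}$ of $1/(\gamma\tau)$ writes $(1+O(\eta))\tilde\phi$ into the second node. Thus a node can approximate any continuous $\phi\geq0$.

\medskip
\underline{Negative values}. Put $y_0=0$ and $y_{r+1}=a(w-1)y_r+a$. While $y_r\leq1$, we have $y_{r+1}-y_r\geq\min(a,aw-1)>0$. Fix $r\geq2$ with $y_r\geq1$. Given $f$, the function $\phi=a^{-r}(f+y_r)$ is nonnegative, so we may approximate it in one node.

Append $r-1$ layers in which this node is multiplied by $a$. In the same layers, the other $w-1$ nodes compute $y_1,\dots,y_{r-1}$, the first from the bias alone and the rest by the recurrence. The output layer then returns an approximation of
\[
a\cdot a^{r-1}\phi-a(w-1)y_{r-1}-a=f.\qedhere
\]
\end{proof}

\section{Final Remarks}\label{sec:final}

\subsection{Bits and optimality}

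\begin{theorem}\label{thm:lower}
Let $w,L\geq60$, $B\geq1$ and $\epsilon\in(0,\frac14)$, and define $n$ by \eqref{eq:n}. Suppose that every network $F\colon[0,1]\to\R$ of width $w$, with at most $L$ layers and parameters in $[-B,B]$, is within $\epsilon$ of a $\{\pm a\}$-network of width $w$ with at most $D$ layers and $P$ parameters. Then $D\gtrsim Ln$. If in addition $D\leq C2^kLn$ for some $C,k\geq1$, then $P\gtrsim_Cw^2Ln/k$.
\end{theorem}

\begin{proof}
Ou and B\"olcskei \cite[Theorem 2.1]{OB} proved that, for $w,L\geq60$, $B\geq1$ and $\eta\in(0,\frac12)$, the logarithm of the uniform $\eta$-covering number of this class of real networks is at least $cw^2L\log((w+1)^LB^L/\eta)$, with an absolute constant $c>0$. We use this with $\eta=2\epsilon$.

A one-bit network with at most $D$ layers has at most $2w^2D$ positions for its parameters, so we may assume $1\leq P\leq2w^2D$. Layers that precede a zero matrix can be deleted, so only depths up to $P+1\leq2^P$ need to be counted. The number of functions represented is therefore at most
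\[
2^P\sum_{j\leq P}\binom{2w^2D}{j}2^j\leq\Big(\frac{8ew^2D}{P}\Big)^P.
\]
Hence $P\log(8ew^2D/P)\gtrsim w^2Ln$. The left side is $O(w^2D)$, which proves the first claim. For the second, $t=P/(w^2Ln)$ satisfies $tk+t\log(8eC/t)\gtrsim1$, which forces $t\gtrsim_C1/k$.
\end{proof}

Because Theorem \ref{thm:cost} is optimal, it transfers optimal approximation rates from real to one-bit networks. Let $\mathcal H^s$ be the unit ball of the H\"older space of order $s>0$ on $[0,1]^d$. Nagler \cite[Theorem 3.1]{Nagler} proved that there is $A=A(s,d)$ with the following property. For all $N\geq2$ and $L\geq1$, networks of width $AN$ with $AL$ hidden layers and parameters in $[-1,1]$ approximate $\mathcal H^s$ uniformly with error $O_{s,d}((N^2L^2\log N)^{-s/d})$.

\begin{corollary}
For $0<a<1$, $s>0$ and $d\geq1$, there is $C$ such that the following holds. If $w\geq C$ and $D\geq C\log w$, then every $f\in\mathcal H^s$ is within $C(w^2D)^{-s/d}$ of a $\{\pm a\}$-network of width $w$ with at most $D$ layers, uniformly on $[0,1]^d$.
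\end{corollary}

\begin{proof}
Take $N=\lfloor w/A\rfloor$ and $\epsilon=(N^2L^2\log N)^{-s/d}$. For large $w$ we have $a>a_w$, and Theorem \ref{thm:cost} with $k=1$ converts Nagler's network into one with $O_{s,d}(L^2\log w)$ layers. Let $L$ be the integer part of a small multiple of $\sqrt{D/\log w}$.
\end{proof}

These networks are described by $O(w^2D)$ bits, and the metric entropy of $\mathcal H^s$ has order $\epsilon^{-d/s}$ \cite{KT}. So the rate is optimal for each such width and depth, and it halves the exponent $2d/s$ of \cite{GL}.

\subsection{Networks with as many outputs as nodes}\label{sec:det}

When $d=m=w$, Theorem \ref{thm:threshold} still gives approximation, but logarithmic depth is impossible. Fix $w$, and let $r$ be the number of distinct determinants of ternary $w\times w$ matrices. Words of length at most $D$ have at most $(D+1)^r$ distinct determinants. By \eqref{eq:rigid}, approximating $x\mapsto\lambda x$ to error $\epsilon$, for $\lambda\in[1,2]$, requires a word with determinant $\lambda^w+O_w(\epsilon)$. Hence some $\lambda$ requires $D\gtrsim_w\epsilon^{-1/r}$. A single unused output node thus reduces the depth from a power of $1/\epsilon$ to $\log(1/\epsilon)$.

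\subsection{Beyond Hadamard orders?}

We have not determined $a_w$ in closed form for every $w$. By \eqref{eq:critical}, the identity $a_w=\delta_w^{-1/w}$ holds for all Hadamard orders, and also for $w=3$ and $w=5$, where $\delta_3=4$ and $\delta_5=48$. We do not know whether it always holds, that is, whether the growth of volume is the only obstruction for $a<1$.

Our constructions rely on two features of the model in \cite{GL}: weights may be zero, and nodes hold exact real numbers. We do not know the corresponding threshold when every weight must be $\pm a$, or for activations other than the ReLU.

\appendix
\section{Neural network constructions}\label{sec:app}

We describe both blocks by layers of the form $x\mapsto\sigma(Tx)$ with $T$ ternary. Replacing each $T$ by $aT$ in a sequence of $D$ such layers multiplies the result by $a^D$.

\begin{proof}[Proof of Lemma \ref{lem:double}]
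For $x,y\geq0$, the three layers
\[
(x,y)\mapsto(x,x+y)\mapsto(2x+y,y)\mapsto(2x,y)
\]
double one coordinate and restore its partner. They have at most two nonzero entries per row, and all preactivations are nonnegative. Up to $\lfloor w/2\rfloor$ coordinates can be doubled simultaneously, with distinct partners. Since $3\lfloor w/2\rfloor\geq w$, any set of coordinates can be doubled in exactly nine layers. For $r=1,\dots,K$, we double the set $\{i\colon j_i\geq r\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shear}]
We repeatedly use that $\sigma(\sigma(y)-z)=\sigma(y-z)$ for $z\geq0$.

First let $X'$ be a matrix of zeros and ones, with at most $s$ ones. We implement
\begin{equation}\label{eq:digit}
(u,v)\mapsto\big(u,\sigma(v\pm X'u)\big)
\end{equation}
for either fixed sign. Divide the sources into groups of size $k$, the last possibly smaller, and number the positions within each group. For each nonempty $\pi\subseteq\{1,\dots,k\}$ in turn, use the following three layers, acting on all groups that contain the positions in $\pi$.
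\begin{enumerate}[(i)]
\item Replace the source in position $\min\pi$ by the sum of the sources in positions $\pi$.
\item Add this sum, with the chosen sign, to each target whose row of $X'$ has support exactly $\pi$ within the group.
\item Undo (i) by subtraction.
\end{enumerate}
The sources stay nonnegative and the targets change monotonically, so the result is \eqref{eq:digit}. There are exactly $3(2^k-1)$ layers. Over all $\pi$, each target receives at most one connection from each group, and only if its row is nonzero on that group. Hence there are at most $\min(s,w\lceil w/k\rceil)$ such connections, and $O(2^kw)$ other nonzero weights.

Next suppose that all coefficients of $S$ have the same sign. Write
\[
2^pX=\pm\sum_{j=0}^{2p-1}2^jX_j,
\]
where each $X_j$ is a matrix of zeros and ones. Double the targets $p$ times. Then, for $j=0,\dots,2p-1$, apply \eqref{eq:digit} with $X'=X_j$ and double the sources. The state is now $(4^pu,\,2^p\sigma(v+Xu))$. Doubling the targets $p$ more times gives $4^p\sigma(Sx)$.

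In general, write $X=X^+-X^-$ in terms of its positive and negative parts, and apply this construction first to $X^+$ and then to $-X^-$. The result is $16^p\sigma(Sx)$. The number of layers $D=O(2^kp)$ depends only on $p$ and $k$, so the gain is $\gamma=16^pa^D$. The parameter count follows by summing over the $4p$ digits. The same calculation with every $\sigma$ omitted shows that the product of the weight matrices is $\gamma S$.
\end{proof}

\end{document}
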